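# A Sharp Coherence Threshold for Decoupled Beam Alignment with One-bit Feedback

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine when a transmitter and a receiver that choose their beams separately, and share only one acknowledgement bit per slot, can match the best beam pair. The channel is constant over frames of $m$ slots. It changes arbitrarily between frames, possibly in reaction to earlier beams. Let $A\le B$ be the two codebook sizes, with $B\ge3$. We prove that the minimax regret over $T$ slots is linear in $T$ if $m<A$, of order $\sqrt T$ if $m=A$, and bounded if $m>A$. For $m\ge2A$ it is $\Theta(AB)$, the order of one exhaustive search on a static channel. The bounded-regret guarantee holds on every time window, so it also covers tracking a mobile user. We further show that four slots per frame suffice to bound the weaker per-node regrets studied in earlier work. The threshold between linear and bounded regret extends to any number of nodes.

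**INDEX TERMS** beam alignment, block fading, decentralized learning, mobile mmWave, multi-armed bandits

## I. INTRODUCTION

A millimeter wave (mmWave) link carries data only while the narrow beams at its two ends point along a common propagation path. Mobility, blockage and interference keep changing the set of usable beam pairs. An exhaustive search must test every pair, and the channel rarely stays fixed for that long.

Chafaa, Belmega and Debbah [1] proposed that each end learn its own beam from a one-bit acknowledgement. Their aim was to handle arbitrary network dynamics with no central node, and to pay for learning only once. Their regret bounds, however, grow with the horizon, and they compare each node only with its own alternatives. Two questions therefore remain. Can decoupled nodes match the best *pair* of beams? Can the total cost of doing so be finite? We answer both in terms of the channel coherence time.

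### A. EXISTING WORK

Centralized multi-armed bandit (MAB) policies for beam alignment, such as [2], assume a stochastic channel. The policies of [1] run variants of the adversarial algorithm EXP3 [3] at each node. They come with average per-node regret bounds of order $1/\sqrt T$, which is optimal if the channel may change in every slot. In the simulations of [1] the channel stays fixed for five slots, but the analysis does not use this.

In multi-player bandits with collisions, an adaptive adversary can force linear regret on players without shared randomness [4]. Square-root bounds in that model, including the recent one in [5], assume an oblivious adversary. These works allow the rewards to change in every round.

For a single learner, Bhaskara *et al.* [6] obtain horizon-independent regret when a few options can be probed for free before each play. They treat full-information problems and stochastic bandits. We borrow their idea that the gain from a second sample can pay for learning. In our problem every probe is charged, the rewards are adversarial, and neither node controls the whole action.

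Path-length bounds [7] grow with the variation of the rewards, which can be linear in $T$ here. Without coherence, no bandit policy has regret $O(L^{1-\epsilon})$ on all windows of length $L$ [8]. See [9] for related obstacles with adaptive adversaries.

### B. OUR CONTRIBUTIONS

- We find the exact coherence time at which decoupled alignment becomes possible. It is the size $A$ of the **smaller** codebook. The minimax best-pair regret is linear below it, of order $\sqrt T$ at it, and bounded above it (Theorem 3).
- Above the threshold, we give a policy in which one node only steps through its codebook. Its regret is bounded on every window, with an exponential tail (Theorem 1).
- For the per-node regrets of [1], we improve the average rate from $1/\sqrt T$ to $1/T$ whenever $m\ge4$ (Theorem 2).
- We extend the threshold to any number of nodes (Corollary 2).

Several tools are classical. The policies use win-stay, lose-shift [10], removal of low-weight arms [11], log-barrier mirror descent [12], [7], and optimistically biased scores [3]. The lower bounds use the averaging argument from paging [13] and the rectangle property of communication protocols [14].

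## II. SYSTEM MODEL

*Codebooks.* The transmitter has $A_T$ beams $\mathbf f_i$ and the receiver has $A_R$ beams $\mathbf w_j$. We write $A=\min\{A_T,A_R\}$ and $B=\max\{A_T,A_R\}$. The two nodes have symmetric roles below, so we assume $A_T=A$. We call transmit beams *rows* and receive beams *columns*.

*Block fading.* Time consists of $N$ frames of $m$ slots, and $T=mN$. The channel matrix $\mathbf H$ is constant within a frame. Both nodes know the frame timing.

*Feedback.* As in [1], the reward $r_{i,j}(t)$ is 1 if the signal-to-noise ratio of the pair $(i,j)$ reaches a target in slot $t$, and 0 otherwise. Pairs with reward 1 are *good*. After using $(i_t,j_t)$, both nodes learn the bit $r_{i_t,j_t}(t)$, called ACK or NACK. A NACK slot is an *outage*.

We allow any set $G$ of good pairs. With orthonormal codebooks, $G$ is realized by a multiple of $\mathbf H=\sum_{(i,j)\in G}\mathbf w_j\mathbf f_i^\dagger$.

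## III. PROBLEM FORMULATION

### A. ADVERSARIAL MAB FORMULATION

A policy is *decoupled* if each node's beam is a function of the past feedback bits and of its own random seed, the two seeds being independent. The two rules may be designed together in advance.

At the start of each frame, the environment chooses $G$ as a possibly random function of the *history*, which consists of all earlier good sets and beam pairs. It may know the policy, but it does not see the seeds. This is the usual adaptive adversary. It covers interferers and jammers that react to the link.

### B. REGRET PERFORMANCE METRIC

A *window* $W$ is a set of consecutive frames. The regret on $W$ against the pair $(i,j)$ is the number of excess outages,

$$Reg_W(i,j)=\sum_{t\in W}\big(r_{i,j}(t)-r_{i_t,j_t}(t)\big),$$

where the sum runs over the slots of $W$. Taking $W$ to be all $N$ frames, the minimax regret is

$$Reg^*(T)=\inf_{\text{decoupled policies}}\ \sup_{\text{environments}}\ \max_{i,j}\ \mathbb E[Reg_W(i,j)].$$

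The per-node regrets of [1], before maximizing over $a$ and dividing by $T$, are

$$Reg^{\rm Tx}_W(a)=\sum_{t\in W}\big(r_{a,j_t}(t)-r_{i_t,j_t}(t)\big),\qquad Reg^{\rm Rx}_W(a)=\sum_{t\in W}\big(r_{i_t,a}(t)-r_{i_t,j_t}(t)\big).$$

Both can be zero during a permanent outage, because reaching a good pair may require both nodes to move.

Below, $C$ is an absolute constant. The proofs give $C=2\cdot10^7$, which we have not tried to optimize.

## IV. PROPOSED BEAM-ALIGNMENT POLICIES

Our policies update their weights only when a NACK is followed by an ACK on the same channel. Each such recovery saves outages, and we make an update cost less than the recovery saves.

### A. EVENT-DRIVEN BEAM LEARNER (EBL)

The learner has $K$ beams and a parameter $0<\tau\le1/100$. Set $\theta=\tau/K$ and $\zeta=\tau\theta$. Its state is a probability vector $w$, initially uniform. Beam $b$ is *active* if $w_b\ge\theta$, so the active beams have total weight $\kappa\ge1-\tau$. Define three distributions:

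$$p_b=\frac{w_b\mathbf 1[b\text{ active}]}{\kappa},\qquad q_b=\frac{w_b}2+\frac1{2K},\qquad s_b=(1-\tau)w_b+\theta .$$

A round is either idle or of one of the three types below.

- A *visit* or a *defence* has a weight $\sigma\in(0,1]$ and a hidden reward vector $r\in\{0,1\}^K$.
- A *duel* has a hidden matrix $D\in[0,1]^{K\times K}$ with zero diagonal. The entry $D(b,c)$ is the margin by which $c$ beats $b$.

| Type | Independent draws | Update if | Score vector $g$ | Regret $X_a$ against beam $a$ |
|---|---|---|---|---|
| Visit | $I\sim s$ | $r_I=1$ | $\sigma e_I/s_I$ | $\sigma(r_a-r_I)$ |
| Defence | $I\sim p$ | $r_I=0$ | $-\sigma e_I/p_I$ | $\sigma(r_a-r_I)$ |
| Duel | $I\sim p,\ I'\sim q$ | $D(I,I')>0$ | $\frac{D(I,I')}{q_{I'}}\big(e_{I'}-\frac{p_{I'}}{p_I}e_I\big)$ | $D(I,a)-D(a,I)$ |

Here $e_b$ is a coordinate vector. An idle round has $X_a=0$ and no update. An update sets $h_b=g_b+\zeta g_b^2$ and replaces $w$ by

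$$w^+=\arg\max_{x}\ \{\tau\langle x,h\rangle-\Psi(x,w)\},\qquad \Psi(x,w)=\sum_b\varphi\Big(\frac{x_b+\theta}{w_b+\theta}\Big),\tag{1}$$

where $x$ ranges over probability vectors and $\varphi(z)=z-1-\ln z$.

Lemma 1 in the Appendix bounds the learner's total regret by $O(K/\tau^2)$ plus $O(\tau)$ per update. The number of rounds does not enter the bound.

### B. CYCLIC SWEEP WITH LEARNING (CSL)

Assume $m>A$ and set $k=\min\{m-A,A\}$. If $m<2A$, each frame forms one *block*. Otherwise, cut each frame into blocks of length between $2A$ and $4A$. In both cases, every block length $\ell$ satisfies $A+k\le\ell\le4A$.

The transmitter is deterministic, so the receiver can infer the current row from the feedback. The receiver keeps one learner per row.

> **CSL: Cyclic Sweep with Learning**
>
> **Initialization:** one EBL per row, with $K=B$ and $\tau=k/(680A)$. Row 1 is the *lead*.
>
> **In each block** of length $\ell$, with lead row $i$ and $\sigma=\ell/(4A)$, probe as follows until the first ACK.
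> 1. In slot 1, use row $i$ and a column drawn from its $p$.
> 2. In slots $2,\dots,A$, use rows $i+1,\dots,i+A-1$ modulo $A$, each with a column drawn from its own $s$.
> 3. In slot $A+1$, use row $i$ again, with a column drawn from its $q$.
>
> Hold the last probed pair for the rest of the block. Its row is the next lead.
>
> **Updates:** if the first ACK is in slots $2,\dots,A$, row $i$ makes a defence update and the acknowledged row makes a visit update. If it is in slot $A+1$, row $i$ makes a duel update with margin $\sigma$. Otherwise nothing is updated.

**Theorem 1** *Let $m>A$. Fix any environment, a pair $(i,j)$, a starting frame and $\delta\in(0,1)$. Under CSL, with probability at least $1-\delta$, all windows $W$ that begin at that frame satisfy*

$$Reg_W(i,j)\le C\,AB\Big(\frac m{m-A}\Big)^2\Big(1+\ln\frac1\delta\Big).$$

The policy does not use the horizon, so the bound holds over an infinite lifetime. By a union bound, replacing $\delta$ with $\delta/(AB)$ covers the best pair chosen in hindsight. Integrating the tail and summing over windows gives a tracking guarantee.

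**Corollary 1** *Let $m\ge2A$. Fix any partition of the frames into $S$ windows, and one pair for each window. The expected regret of CSL against this moving pair is at most $8C\,ABS$. The policy needs no knowledge of $S$ or of the partition.*

### C. CROSS-PROBING (CP)

The per-node regrets need much less coherence. Assume $m\ge4$ and cut each frame into blocks of length $\ell\in\{4,\dots,7\}$.

> **CP: Cross-Probing**
>
> **Initialization:** each node runs one EBL on its own codebook, with $\tau=1/600$.
>
> **In each block**, the transmitter draws $I\sim p$ and $I'\sim q$. The receiver draws $J,J'$ in the same way.
> 1. Use $(I,J)$. After an ACK, hold it to the end of the block and make no update.
> 2. Otherwise use $(I',J)$ in slot 2 and $(I,J')$ in slot 3.
> 3. From slot 4 on, hold the first of these two pairs that was acknowledged. If neither was, hold $(I',J')$.
>
> **Duel updates:** the transmitter updates with margin $\ell/7$ if slot 2 was acknowledged, and the receiver does so if slot 3 was. If the first ACK is in slot 4, both update with margin $(\ell-2)/7$.

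**Theorem 2** *Let $m\ge4$. Fix any environment, a transmit beam $a$, a starting frame and $\delta\in(0,1)$. Under CP, with probability at least $1-\delta$, all windows $W$ that begin at that frame satisfy*

$$Reg^{\rm Tx}_W(a)\le C\,A_T\big(1+\ln(1/\delta)\big).$$

*The same holds at the receiver with $A_R$.*

For equal codebooks, a union bound shows that the expected average regrets defined in [1] are $O(A\ln A/T)$. The bound stated there is $O(\sqrt{A\ln A/T})$.

## V. FUNDAMENTAL LIMITS

Our main result shows that the condition $m>A$ in Theorem 1 cannot be relaxed by even one slot.

**Theorem 3** *Let $A\le B$ and $B\ge3$.*

*(a) If $m<A$, then*
$$Reg^*(T)\ge\frac T2\Big(\frac1m-\frac1A\Big).$$

*(b) If $m=A$, then*
$$\frac1{600}\sqrt{T/A}\le Reg^*(T)\le A+\sqrt{2ABT\ln B}.$$

*(c) If $m>A$ and $T\ge AB$, then*
$$\frac{AB-1}2\le Reg^*(T)\le2C\,AB\Big(\frac m{m-A}\Big)^2 .$$

To see the obstruction, suppose that only diagonal pairs can be good. Independent nodes can open a frame reliably on the diagonal only by opening predictably. The environment then blocks that one pair. This costs the nodes at least one slot, while it costs an average diagonal pair $m/A$ slots.

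For $4\le m<A$, the per-node regrets can thus be bounded although the minimax best-pair regret is linear. This range includes the values $m=5$, $A=32$ simulated in [1].

*Impact of short frames.* When $m<\sqrt A$, the loss can be nearly total, and even a single-path channel forces linear regret.

**Proposition 1** *If $m<\sqrt A$, then $Reg^*(T)\ge T(1-m/\sqrt A-1/A)$. Moreover, environments with exactly one good pair per frame force regret at least $T(1/A-m^2/A^2)$.*

*The price of decoupling.* Nodes that share a seed hidden from the environment can act as one node. This is the case of codebook sizes $(1,AB)$, whose threshold is $m=1$. Decoupling therefore raises the threshold from $1$ to $A$. Once $m\ge2A$, it costs at most a constant factor in regret.

*Complexity vs. performance.* In CSL, the node with the smaller codebook needs only counters. The other node stores $AB$ weights and updates at most two rows per block. In CP, each node stores one weight per beam.

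## VI. EXTENSION TO MORE NODES

Consider $d\ge2$ nodes with independent seeds and a common feedback bit, such as a transmitter, reflecting surfaces and a receiver. Let their codebook sizes be $A_1\le\dots\le A_d$. Put $B=A_d$ and $A=A_1\cdots A_{d-1}$, and measure regret against a fixed tuple of beams.

**Corollary 2** *If $m<A$, the minimax regret is at least $\frac T{d+1}(\frac1m-\frac1A)$. If $m=A$ or $m>A$, the corresponding upper bound of Theorem 3 holds.*

## VII. CONCLUSIONS

Under arbitrary reactive dynamics, decoupled nodes can match the best beam pair exactly when a frame is long enough to sweep the smaller codebook. One further slot makes the total cost of learning finite.

The dependence on $A$ and $B$ remains open at the threshold and just above it. Our linear and square-root lower bounds use an environment that sees earlier beams, and they make no claim about oblivious channels. The upper bounds assume known frame timing, and their constants are too large to predict practical performance.

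## VIII. APPENDIX

### PROOF OF THEOREM 1

We first analyze the learner.

**Lemma 1** *Suppose that the type and the data $(\sigma,r)$ or $D$ of each round are determined before the learner's draws in that round, with arbitrary dependence on the past. Fix a beam $a$, a first round and $\delta\in(0,1)$. With probability at least $1-\delta$, for every last round,*

$$\sum X_a\le\frac K{\tau^2}\Big(2+5\ln\frac1\delta\Big)+85\,\tau\nu,$$

*where $\nu$ is the number of updates in the rounds summed.*

*Proof.* Let $E$ be the event that the current round has an update. On $E$, set $c=\sigma$ for a visit, $c=-\sigma$ for a defence and $c=0$ for a duel. Off $E$, set $c=0$ and $g=h=0$. Write $v_b=w_b+\theta$.

*Step 1: size of the scores.* On $E$, the vector $g$ has at most two nonzero entries, and

$$v_b|g_b|\le4\ \text{ for all }b,\qquad\langle w,g\rangle\le c+2\tau.\tag{2}$$

We check each type.

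- In a visit, $v_I/s_I\le1/(1-\tau)\le1+2\tau$, which gives both claims.
- In a defence, $I$ is active. Hence $v_I\le2w_I\le2p_I$ and $\langle w,g\rangle=-\sigma\kappa\le-\sigma+\tau$.
- In a duel, the first claim follows from $v_{I'}\le2q_{I'}$, $v_I\le2w_I$ and $p_{I'}/p_I\le w_{I'}/w_I$. If $I'$ is active, then $\langle w,g\rangle=0$. Otherwise $\langle w,g\rangle\le w_{I'}/q_{I'}\le2K\theta=2\tau$.

By (2), $\zeta|g_b|\le4\tau$. Therefore

$$v_b|h_b|\le5,\qquad\langle w,h\rangle\le c+34\tau.\tag{3}$$

*Step 2: the potential.* Let $\Phi(w)=\Psi(e_a,w)\ge0$. We have $\varphi(z)\le z-1$ for $z\ge1$ and $\varphi(z)\le-\ln z$ for $z\le1$. Thus, for every $w$,

$$\Phi(w)\le\frac1\theta+\sum_{b\ne a}\ln\Big(1+\frac{w_b}\theta\Big)\le\frac2\theta .$$

The function $\Psi$ is the Bregman divergence of $-\sum_b\ln(x_b+\theta)$. Optimality in (1) and the three-point identity give

$$\tau\langle e_a-w^+,h\rangle\le\Phi(w)-\Phi(w^+)-\Psi(w^+,w).$$

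Put $y_b=\tau v_bh_b$, so that $|y_b|\le5\tau\le1/2$. For $|y|\le1/2$,

$$\sup_{z>0}\{y(z-1)-\varphi(z)\}=-y-\ln(1-y)\le y^2 .$$

It follows that $\tau\langle w^+-w,h\rangle-\Psi(w^+,w)\le\sum_by_b^2\le50\tau^2$. Adding this to the optimality inequality and using (3), each update satisfies

$$h_a-c\le\frac{\Phi(w)-\Phi(w^+)}\tau+84\tau .$$

Over any consecutive rounds, we get

$$\sum(h_a-c)\le\frac{2K}{\tau^2}+84\tau\nu.\tag{4}$$

*Step 3: from scores to regret.* Set $Y=0$ in an idle round, and otherwise

$$Y=\begin{cases}\sigma r_a&\text{(visit)},\\ -\sigma(1-r_a)\mathbf 1[a\text{ active}]&\text{(defence)},\\ D(I,a)-\mathbf 1[a\text{ active}]\,D(a,I)&\text{(duel)}.\end{cases}$$

In each case $X_a\le Y-c$ and $|Y|\le1$. In this step, expectations are over the current draws, given everything determined before them. We have

$$\mathbb E Y=\mathbb E g_a,\qquad\mathbb E|Y|\le\mathbb E|g_a|.$$

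This is immediate for visits and defences. In a duel, the positive part of $g_a$ has mean $\sum_bp_bD(b,a)$. Its negative part has mean $\mathbf 1[a\text{ active}]\sum_bp_bD(a,b)$. Both relations follow.

Let $M=\mathbb E[g_a^2+\mathbf 1_E]$ and $U=Y-h_a-\zeta\mathbf 1_E$. Then $\mathbb EU=-\zeta M$. Also $\mathbb EY^2\le\mathbb E|g_a|\le M/2$ and $h_a^2\le(1+4\tau)^2g_a^2\le1.1\,g_a^2$. Hence

$$\mathbb EU^2\le3\big(\mathbb EY^2+\mathbb Eh_a^2+\zeta^2\Pr[E]\big)\le5M.$$

Take $\lambda=\zeta/5$. By (3), $|\lambda U|\le1$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives

$$\mathbb Ee^{\lambda U}\le1-\lambda\zeta M+5\lambda^2M=1.$$

So $\exp(\lambda\sum U)$ is a nonnegative supermartingale. By Ville's maximal inequality, with probability at least $1-\delta$, all partial sums satisfy $\sum U\le(5K/\tau^2)\ln(1/\delta)$. Finally, $X_a\le U+(h_a-c)+\zeta\mathbf 1_E$ and $\zeta\le\tau$. Together with (4), this proves the lemma. ∎

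Now fix a comparator $(i^*,a)$ and a window $W$. Call each move of the transmitter to the next row a *shift*. Precisely, a shift follows each failed probe in slots $1,\dots,A$ of a block. Call a block *lost* if all its $A+1$ probes fail.

The number of outages in a block equals its number of shifts, plus $\ell-A$ if the block is lost. Successive shifts leave the rows in cyclic order, also across blocks. If $F$ shifts in $W$ leave row $i^*$, then $W$ contains at most $AF+A$ shifts. Each block leaves $i^*$ at most once. Writing $r_b=r_{i^*,b}$ for the rewards in the current block, we obtain

$$Reg_W(i^*,a)\le A+\sum_{\text{blocks}}Z,\qquad Z=A\,\mathbf 1[i^*\text{ is left}]+(\ell-A)\mathbf 1[\text{lost}]-\ell(1-r_a).\tag{5}$$

We may assume that all columns are drawn at the start of the block. Condition on the past, on the good set, and on the draws of all rows other than $i^*$. This determines which of the following cases occurs. Let $I$ be the first column drawn by row $i^*$.

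1. *Row $i^*$ is not reached.* The block is not lost, so $Z\le0$. The round is idle.
2. *Row $i^*$ is reached and is not the lead.* The round is a visit. The row is left exactly when $r_I=0$, and the block can be lost only then. Hence $Z\le\ell(r_a-r_I)=4AX_a$.
3. *Row $i^*$ is the lead, and another row has drawn a good pair.* The round is a defence.
4. *Row $i^*$ is the lead, and no other row has drawn a good pair.* The round is a duel with $D(b,c)=\sigma(1-r_b)r_c$. Here too $X_a=\sigma(r_a-r_I)$.

In cases 3 and 4, row $i^*$ updates exactly when $r_I=0$ and the block is not lost. Therefore

$$Z=\ell(r_a-r_I)-(\ell-A)\mathbf 1[\text{update}]\le4AX_a-k\,\mathbf 1[\text{update}].$$

Let $\nu_0$ count the updates of row $i^*$ in cases 3 and 4. A visit update makes $i^*$ the lead, and it remains the lead until a defence update. Its total number of updates in $W$ thus satisfies $\nu\le2\nu_0+1$.

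Apply Lemma 1 to (5), noting that $4A\cdot85\tau=k/2$:

$$\begin{aligned}Reg_W(i^*,a)&\le A+\frac{4AB}{\tau^2}\Big(2+5\ln\frac1\delta\Big)+\frac k2(2\nu_0+1)-k\nu_0\\&\le\frac{20AB}{\tau^2}\Big(1+\ln\frac1\delta\Big).\end{aligned}$$

Since $1/\tau=680A/k\le680\,m/(m-A)$, the theorem follows. ∎

### PROOF OF THEOREM 2

Consider the transmitter in one block, and condition on the past, the good set and $J,J'$. Give row $b$ grade 2 if $(b,J)$ is good. Give it grade 1 if $(b,J)$ is not good but $(b,J')$ is, and grade 0 otherwise. Define

$$7D(b,c)=\begin{cases}\ell&\text{if $c$ has grade 2 and $b$ does not},\\ \ell-2&\text{if $c$ has grade 1 and $b$ has grade 0},\\0&\text{otherwise}.\end{cases}$$

The transmitter's update in CP is the duel update for this $D$. Let $E=\{D(I,I')>0\}$. On $E$, the block contains at least one ACK. We claim that the block's regret against row $a$ is at most $7X_a-\mathbf 1_E$.

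- If $I$ has grade 2, then $E$ does not occur, and the regret is $\ell(r_{a,J}-1)=7X_a$.
- If $a$ has grade 2 and $I$ does not, then $7X_a=\ell$, and the regret is at most $\ell-\mathbf 1_E$.
- If neither has grade 2, then $7X_a=(\ell-2)(r_{a,J'}-r_{I,J'})$. Row $a$ earns at most $(\ell-2)r_{a,J'}$, because slots 1 and 2 use column $J$. If $r_{I,J'}=0$, the policy earns at least $\mathbf 1_E$. If $r_{I,J'}=1$, it succeeds in slots $3,\dots,\ell$, and on $E$ it also succeeds in slot 2. In both cases it earns at least $(\ell-2)r_{I,J'}+\mathbf 1_E$.

This proves the claim. Summing it and applying Lemma 1 gives

$$Reg_W^{\rm Tx}(a)\le\frac{7A_T}{\tau^2}\Big(2+5\ln\frac1\delta\Big)+(595\tau-1)\nu,$$

and the last term is nonpositive. The argument does not depend on which pair is held when slots 2 and 3 both succeed. Exchanging the roles of these two slots proves the receiver's bound. ∎

### PROOF OF THEOREM 3

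**Lemma 2** *Suppose that the environment uses a hidden variable $z$, independent of the seeds. Given the history at the start of a frame, the two seeds and $z$ are mutually independent.*

*Proof.* A history determines all past feedback bits. Its probability, given the seeds and $z$, is a product of three factors. Two are the indicators that each seed produces that node's recorded beams from these bits. The third is the probability of the recorded good sets, which does not involve the seeds. Bayes' rule preserves this product form. ∎

Consequently, the first pair of a frame has a product law $P=p\otimes q$ given the history. In this proof, $p$ and $q$ denote its marginals. The environment can compute them from the policy and the history.

In each lower bound we use a random comparator. Some fixed comparator, and some fixed value of any hidden variable, then give at least the same expected regret.

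**Part (a).** Let $\Gamma=\{(i,i):i\le A\}$, $\rho=P(\Gamma)$ and $\epsilon=(1-m/A)/2$. The comparator is uniform on $\Gamma$.

If $\rho\le1-\epsilon$, take $G=\Gamma$. The nodes suffer at least $\epsilon$ expected outages and the comparator suffers none.

Otherwise, remove from $\Gamma$ its most likely pair, whose probability we call $x$. By Cauchy–Schwarz,

$$\rho=\sum_ip_iq_i\le\sqrt x\sum_i\sqrt{p_iq_i}\le\sqrt x .$$

The first slot therefore succeeds with probability $\rho-x\le\rho(1-\rho)\le\epsilon$. The nodes suffer at least $1-\epsilon$ expected outages, and the comparator suffers $m/A=1-2\epsilon$.

Each of the $T/m$ frames thus contributes at least $\epsilon$, which proves (a).

**Part (b), upper bound.** The transmitter shifts cyclically after every NACK. After an ACK, both nodes hold their beams to the end of the frame. Since $m=A$, each row is probed at most once per frame. The receiver chooses the column using a separate copy of loss-based EXP3 for each row.

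We use the following result [15, Theorem 3.1]. On $B$ arms and $N$ rounds, with losses in $[0,1]$ chosen by a possibly adaptive adversary, suitably tuned EXP3 has expected regret at most $\sqrt{2NB\ln B}$ against each fixed arm.

Whether row $i^*$ is reached in a frame does not depend on its own draw. A frame in which it is not reached counts as a round with all losses zero, which leaves EXP3 unchanged.

Let $F$ count the failed probes of row $i^*$. Let $F^*$ count the frames in which that row is reached and $(i^*,a)$ is not good. Then $\mathbb E[F-F^*]\le\sqrt{2NB\ln B}$. The nodes suffer at most $AF+A$ outages, and the comparator suffers at least $AF^*$. Substituting $N=T/A$ gives the bound.

**Part (b), lower bound.** With columns indexed modulo $B$, let

$$\Gamma_0=\{(i,i):i\le A\},\qquad\Gamma_1=\{(i,i+1):i\le A\},\qquad\Gamma=\Gamma_0\cup\Gamma_1 .$$

Each row or column contains at most one pair from each of $\Gamma_0$ and $\Gamma_1$. View $\Gamma$ as a bipartite graph. Since $B\ge3$, two rows have at most one common neighbour, and so do two columns.

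Set $\epsilon=1/(400\sqrt N)$ and $\beta=10\epsilon$. Draw a hidden fair bit $z$, and let the comparator be uniform on $\Gamma_z$. Since $m=A$, removing one pair of $\Gamma_z$ for a frame costs the comparator one expected outage.

Let $\pi=\Pr[z=1\mid\text{history}]$. Once $\pi$ leaves $[0.4,0.6]$, the environment makes all pairs good forever. Until then, it applies the first of the following rules whose condition holds. All expectations are conditional on the history.

*Rule 1: $P(\Gamma)\le1-\epsilon$.* Take $G=\Gamma$. The expected regret of the frame is at least $\epsilon$.

*Rule 2: some pair has probability above $0.7$.* This pair lies in $\Gamma$, because Rule 1 does not apply. Remove it from $\Gamma$. The expected regret is at least $0.7-0.6\ge\epsilon$.

*Rule 3: all remaining cases.* We claim that the pairs of $\Gamma$ in some single row or column have total probability at least $1-11\epsilon$.

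Since $\max_ip_i\cdot\max_jq_j\le0.7$, one of the two maxima is at most $0.85$. Suppose that it is $\max_jq_j$; the other case is symmetric. As $P(\Gamma)>1-\epsilon$, the neighbours of some row $i$ have $q$-mass above $1-\epsilon$. The neighbours of any other row then have $q$-mass at most $0.85+\epsilon\le0.9$. Hence

$$0.1(1-p_i)\le1-P(\Gamma)<\epsilon .$$

The pairs of $\Gamma$ in row $i$ thus have probability at least $(1-10\epsilon)(1-\epsilon)\ge1-11\epsilon$, as claimed.

No single pair has probability above $0.7$, so this row or column contains one pair of $\Gamma_0$ and one of $\Gamma_1$. The environment forms $G$ by removing one of the two from $\Gamma$. It removes the one in $\Gamma_z$ with probability $1/2-\beta$, and the other one otherwise.

Given the history, each of the two is removed with probability at least $1/2-0.2\beta$. By Lemma 2, the removal is independent of the nodes' first pair. The expected regret is therefore at least

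$$(1-11\epsilon)\Big(\frac12-0.2\beta\Big)-\Big(\frac12-\beta\Big)\ge0.8\beta-5.5\epsilon\ge\epsilon .$$

It remains to bound the probability that $\pi$ leaves $[0.4,0.6]$. The process $\pi$ is a martingale starting at $1/2$, and it changes only under Rule 3. Its log-odds then move by $\ln\frac{1+2\beta}{1-2\beta}\le8\beta$, so $\pi$ moves by at most $2\beta$. By Kolmogorov's maximal inequality, it leaves the interval within $N$ frames with probability at most $400\beta^2N=1/4$.

The total expected regret is thus at least $\frac34\epsilon N\ge\sqrt N/600$.

**Part (c).** The upper bound follows by integrating the tail in Theorem 1. For the lower bound, use a static channel with one good pair, chosen uniformly. The first $t$ slots are all outages with probability at least $1-t/(AB)$. Summing over $t\le AB$ gives $(AB-1)/2$. This argument also applies to centralized policies. ∎

### PROOF OF PROPOSITION 1

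Given the history, let $p^t$ and $q^t$ be the laws of the beams that the nodes would use in slot $t$ of the frame after $t-1$ NACKs. These two beams are independent by Lemma 2. Put $x_i=\sum_{t=1}^mp^t_iq^t_i$ for $i\le A$. Then

$$\sum_i\sqrt{x_i}\le\sum_t\sum_i\sqrt{p_i^tq_i^t}\le m .$$

If $G$ is a subset of the diagonal, the frame contains an ACK with probability at most $\sum_{(i,i)\in G}x_i$. Let the comparator be uniform on the diagonal.

For the first bound, remove the $u=\lceil m\sqrt A/2\rceil$ diagonal pairs with the largest $x_i$. Let $y$ be the smallest removed value of $\sqrt{x_i}$. The remaining $x_i$ sum to at most

$$y(m-uy)\le\frac{m^2}{4u}\le\frac m{2\sqrt A}.$$

The comparator succeeds with probability $1-u/A\ge1-m/(2\sqrt A)-1/A$. Subtracting gives the first bound.

For the second, keep only the diagonal pair with the smallest $x_i$, which is at most $m^2/A^2$. The comparator succeeds with probability $1/A$. ∎

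### PROOF OF COROLLARY 2

For the upper bounds, the first $d-1$ nodes step together through their $A$ joint choices. They can do so because the sweep depends only on the feedback. Neither upper-bound proof uses $A\le B$.

For the lower bound, let $\Gamma$ consist of the $A$ tuples with $x_d\equiv x_1+\dots+x_{d-1}\pmod B$. The comparator is uniform on $\Gamma$. Put $\epsilon=(1-m/A)/(d+1)$. As in Lemma 2, the first tuple of a frame has a product law $P$.

If $P(\Gamma)\le1-\epsilon$, take $G=\Gamma$, which gives expected regret at least $\epsilon$.

Otherwise, note that any $d-1$ coordinates have at most one completion in $\Gamma$. Each node must therefore have a beam of probability above $1-\epsilon$. The tuple of these beams has probability at least $1-d\epsilon$. Let $G$ be $\Gamma$ with this tuple excluded. The expected regret of the frame is at least $1-d\epsilon-m/A=\epsilon$.

Summing over the $T/m$ frames completes the proof. ∎
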